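\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\def\x{\ve{x}}\def\y{\ve{y}}\def\z{\ve{z}}\def\A{\ve{A}}
\def\va{\ve{a}}\def\vb{\ve{b}}\def\vg{\ve{g}}\def\vv{\ve{v}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\begin{document}

\title{Sharp Worst-Case Limits of Box-Constrained $\ell_0$ Bregman Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact continuous relaxations of $\ell_0$-regularized problems, such as the box-constrained $\ell_0$ Bregman relaxation (B-rex), keep the global minimizers and discard some local ones. We determine how far from optimal the remaining ones can be. We consider nonnegative smooth convex data terms, a box $[-u,u]$ or $[0,u]$, and quadratic generating functions of curvature at most $\gamma$. Let $\theta=\gamma u^2/(2\lambda_0)$, where $\lambda_0$ weights the $\ell_0$ term. If $\theta<1$, the relaxed objective at every critical point is at most $(1+\theta)/(1-\theta)$ times the optimum. Our main result is a matching lower bound for least squares with no ridge term and squared column norms below $\gamma$. It applies to every separable relaxation that preserves the optimal value and whose terms are nonnegative lower semicontinuous minorants of the $\ell_0$ penalty, even one designed with knowledge of the solution. If $\theta\geq1$, no such relaxation has a dimension-free factor. We also show that forward-backward splitting started at the origin reaches the factor $1+\theta$ in the limit, and that this is sharp without a ridge term. For $\theta>1$ it exceeds the factor $2\sqrt\theta$ of iteratively reweighted $\ell_1$.
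\end{abstract}

\section{Introduction}

Let $\A\in\R^{M\times N}$ be a forward matrix and $\y\in\R^M$ a data vector. We are interested in the problem
\begin{equation}\label{eq:P}
J^*=\min_{\x\in[l,u]^N}\big\{J_0(\x):=G(\x)+\lambda_0\|\x\|_0\big\},
\end{equation}
where $G(\x)=F_\y(\A\x)+\frac{\lambda_2}{2}\|\x\|^2$. Here $F_\y$ is a data term, $\|\x\|_0$ is the size of the support of $\x$, and $\lambda_0>0$ and $\lambda_2\geq0$ are the sparsity and ridge parameters.

\begin{assump}\label{as:G}
The function $F_\y(\A\cdot)$ is nonnegative, convex and continuously differentiable on a neighborhood of $[l,u]^N$. Moreover, $0<u<\infty$ and $l\in\{-u,0\}$.
\end{assump}

This covers least squares (LS), $F_\y(\A\x)=\frac12\|\A\x-\y\|^2$, as well as the logistic loss and, for $l=0$ and a nonnegative matrix, the Kullback-Leibler divergence with positive background.

Essafri, Calatroni and Soubies~\cite{Box} replace $\lambda_0\|\cdot\|_0$ in~\eqref{eq:P} with a continuous penalty, the box-constrained B-rex. Under a concavity condition, they prove that the global minimizers are unchanged and that no local minimizer is created. They then apply forward-backward splitting (FBS) and iteratively reweighted $\ell_1$ (IRL1), both from the origin. Their theorem does not bound the value of the local minimizers that survive, or of the points that the algorithms return. We ask for the best such bounds, and whether another penalty would give better ones.

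\subsection{Related Works}

B-rex~\cite{Brex} generalizes the CEL0 penalty~\cite{CEL0} and the quadratic envelope~\cite{Carlsson}. It has recently been used to compute regularization paths~\cite{Path}. For unconstrained LS, CEL0 is the lower limit of the class of exact separable penalties described in~\cite{Unified}. The landscape of these relaxations is studied in~\cite{CGO,Landscape}, where sparse critical points are shown to be isolated and globally optimal under restricted isometry or restricted strong convexity conditions. Our upper bounds need no condition of this kind.

The closest lower bound that we know is due to Zhang, Wainwright and Jordan~\cite{ZWJ}. They construct a design matrix on which every symmetric monotone separable penalty has, for some sparse signal, a local minimizer with a slow prediction rate. Their signal is chosen after the penalty, only a scalar weight may adapt to the observations, and the bound holds up to constants. We consider the objective value and penalties that preserve the optimum. In this setting we fix the whole instance before the penalty, allow blocks of coordinates, and find the exact constant.

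On the algorithmic side, Liu and Barber~\cite{LiuBarber} obtain sharp worst-case guarantees for iterative thresholding under a sparsity constraint and restricted strong convexity. Without such a hypothesis, it is classical that solutions of small $\ell_1$ norm can be sparsified at a controlled cost~\cite{SSZ}. The $\ell_1$ relaxation of sparsity-constrained LS over a cube is analyzed in~\cite{Cube}.

\subsection{Contributions and Outline}

We use the generating functions $\psi_n(x)=\gamma_nx^2/2$ of the experiments in~\cite{Box}, and set
\[
\gamma=\max_n\gamma_n,\qquad \alpha=\sqrt{2\lambda_0/\gamma},\qquad \theta=\frac{\gamma u^2}{2\lambda_0}=\frac{u^2}{\alpha^2}.
\]
Thus $\theta<1$ is the regime in which the box modifies B-rex in every coordinate. Table~\ref{tab} summarizes the worst-case ratios. The upper bounds have short proofs, and our main contributions are two lower bounds, both for LS with $\lambda_2=0$.

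\begin{itemize}
\item No relaxation that preserves the optimal value improves the first row, if its penalty is a sum of nonnegative lower semicontinuous minorants of the $\ell_0$ term over disjoint blocks of $o(\sqrt N)$ coordinates (Theorem~\ref{th:lower}). For this criterion, B-rex is already optimal.
\item For $\theta>1$, FBS with nonincreasing steps can converge to a strict local minimizer whose ratio is arbitrarily close to $1+\theta$. This remains true for any fixed Lipschitz scalar penalty equal to $\lambda_0$ on $[\alpha,u]$ (Theorem~\ref{th:fbs-lower}). For large $\theta$, FBS is therefore quadratically worse than IRL1.
\end{itemize}

Section~\ref{sec:brex} recalls the relaxation. Section~\ref{sec:land} treats its local minimizers and Section~\ref{sec:algo} the two algorithms. Appendix~\ref{app:ridge} gives the sharp form of the first row for B-rex when $\lambda_2>0$ and the $\gamma_n$ are equal.

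\begin{table}[t]
\caption{Worst-case ratio of the relaxed objective to $J^*$, over all dimensions. Each entry is an upper bound for $\lambda_2\geq0$ and is sharp for LS with $\lambda_2=0$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & $\theta<1$ & $\theta\geq1$\\
\hline
Any local minimizer & $(1+\theta)/(1-\theta)$ & $\infty$\\
FBS from $\ve 0$ (limit value) & $1+\theta$ & $1+\theta$\\
IRL1 from $\ve 0$ (limit value) & $1+\theta$ & $2\sqrt\theta$\\
\hline
\end{tabular}
\end{table}

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean norm. The columns of $\A$ are $\va_n$, and $\x_I$ is the restriction of $\x$ to $I\subseteq[N]$. The indicator function of a convex set $C$ is $\mathcal I_C$ and the projection onto $C$ is $\Pi_C$. Minimizers and critical points are always taken over $[l,u]^N$.

\section{The Box-Constrained Relaxation}\label{sec:brex}

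Set $\eta_n=\min\{u,\sqrt{2\lambda_0/\gamma_n}\}$ and
\begin{equation}\label{eq:kappa}
\kappa_n=\frac{\lambda_0}{\eta_n}+\frac{\gamma_n\eta_n}{2}=\min_{0<t\leq u}\Big(\frac{\lambda_0}{t}+\frac{\gamma_nt}{2}\Big).
\end{equation}
By~\cite[Proposition~1]{Box}, the relaxed objective is $J_\Psi=G+B_\Psi$, where $B_\Psi(\x)=\sum_n\beta_n(x_n)$ and
\[
\beta_n(t)=\begin{cases}\kappa_n|t|-\gamma_nt^2/2,&|t|\leq\eta_n,\\ \lambda_0,&\eta_n\leq|t|\leq u.\end{cases}
\]
We have $0\leq\beta_n\leq\lambda_0|\cdot|_0$, and $t\mapsto\beta_n(t)+\gamma_nt^2/2$ is convex on $[l,u]$. As a function of $|t|$, $\beta_n$ is concave with slope
\[
w_n(t)=(\kappa_n-\gamma_n|t|)_+ .
\]
The first-order optimality condition for $J_\Psi$ at $\x$ thus reads
\begin{equation}\label{eq:crit}
\x\in\argmin_{\z\in[l,u]^N}\ G(\z)+\sum_nw_n(x_n)|z_n| .
\end{equation}
Such points are called critical. They include all local minimizers.

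We say that the \emph{concavity condition} holds if, for every $n$ and all fixed values of the other coordinates, $J_\Psi$ is concave in $x_n$ on $[0,\eta_n]$, and on $[-\eta_n,0]$ when $l=-u$. For LS this means $\gamma_n\geq\|\va_n\|^2+\lambda_2$. The exactness theorem of~\cite{Box} assumes the strict version. The following standard argument (see~\cite{CEL0}, and pipage rounding~\cite{Pipage}) turns our bounds on $J_\Psi$ into bounds on $J_0$.

\begin{proposition}[Rounding]\label{prop:round}
Under the concavity condition, one pass over the coordinates turns any $\x\in[l,u]^N$ into a feasible $\tilde\x$ with $J_0(\tilde\x)\leq J_\Psi(\x)$. In particular, $\min J_\Psi=J^*$.
\end{proposition}
\begin{proof}
Successively move each entry with $0<|x_n|<\eta_n$ to the better of $0$ and $\operatorname{sign}(x_n)\eta_n$. By concavity, $J_\Psi$ does not increase. At the final point it equals $J_0$.
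\end{proof}

\section{Quality of the Local Minimizers}\label{sec:land}

The local minimizers of $J_0$ can be arbitrarily poor for every $\theta$. For LS with $\A=\sqrt\gamma\,(1,\dots,1)$, $y=\sqrt\gamma\,uN$ and $\lambda_2=0$, the local minimizer $\ve0$ has value $\theta\lambda_0N^2$, whereas $J^*\leq\lambda_0N$. When $\theta<1$, B-rex removes all points of this kind. Define
\[
\Gamma(\theta)=\frac{1+\theta}{1-\theta}\ \text{ if }\theta<1,\qquad\Gamma(\theta)=\infty\ \text{ if }\theta\geq1 .
\]

\begin{theorem}[Upper bound]\label{th:upper}
Under Assumption~\ref{as:G}, if $\theta<1$, every critical point $\x$ of $J_\Psi$ satisfies $J_\Psi(\x)\leq\Gamma(\theta)J^*$.
\end{theorem}
\begin{proof}
Let $\theta_n=\gamma_nu^2/(2\lambda_0)\leq\theta$ and $t=|x_n|/u$. Then $\eta_n=u$, $\kappa_nu=(1+\theta_n)\lambda_0$, and for $t>0$,
\[
\frac{w_n(x_n)|x_n|}{\beta_n(x_n)}=\frac{1+\theta_n-2\theta_nt}{1+\theta_n-\theta_nt}\geq1-\theta_n .
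\]
Let $\z$ minimize $J_0$. Using $G\geq0$, \eqref{eq:crit} and $w_n\leq\kappa_n$,
\begin{align*}
(1-\theta)J_\Psi(\x)&\leq G(\x)+\sum_nw_n(x_n)|x_n|\\
&\leq G(\z)+\sum_n\kappa_n|z_n|\leq(1+\theta)J^*.\qedhere
\end{align*}
\end{proof}

Under the strict concavity condition, a local minimizer has no entry with $0<|x_n|<\eta_n$. The bound then holds for $J_0(\x)$ itself.

To show that no other penalty does better, we introduce a large class of competitors. Given an instance of~\eqref{eq:P}, a \emph{value-preserving relaxation of order $d$} is a function
\[
J_\Phi(\x)=G(\x)+\sum_I\Phi_I(\x_I),
\]
where the blocks $I$ partition $[N]$ and have at most $d$ elements, each $\Phi_I$ is lower semicontinuous, and
\begin{equation}\label{eq:class}
0\leq\Phi_I\leq\lambda_0\|\cdot\|_0,\qquad\min_{[l,u]^N}J_\Phi=J^* .
\end{equation}
The partition and the $\Phi_I$ may depend in any way on $\A$, $\y$ and the solutions of~\eqref{eq:P}. By the proof of Proposition~\ref{prop:round}, the case $d=1$ contains every B-rex covered by the exactness theorem of~\cite{Box}, whether or not its generators are quadratic.

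\begin{theorem}[Lower bound for all block-separable relaxations]\label{th:lower}
Fix $\lambda_0,\gamma,u,\varepsilon>0$, $l\in\{-u,0\}$ and $R_0<\Gamma(\theta)$. There exist $c>0$ and LS instances of arbitrarily large dimension $N$, with $\lambda_2=0$ and $\gamma-\varepsilon<\|\va_n\|^2<\gamma$ for all $n$, on which every value-preserving relaxation of order $d\leq c\sqrt N$ has a local minimizer $\hat\x$ with
\[
J_0(\hat\x)\geq J_\Phi(\hat\x)\geq R_0J^*.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The instance has a global minimizer at which almost any single coordinate can be switched on or off at almost no cost. A penalty that preserves the optimal value must then lie nearly above the parabolic part of B-rex. This forces a barrier of height proportional to $N$ between the optimum and a region where the objective is large.

\section{Minimizing $J_\Psi$ from the Origin}\label{sec:algo}

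The initialization $\x^0=\ve0$ used in~\cite{Box} avoids the worst local minimizers. It yields a finite ratio for every $\theta$, but this ratio depends on the algorithm.

\subsection{Forward-Backward Splitting}

FBS computes
\[
\x^{k+1}\in\prox_{\rho_k(B_\Psi+\mathcal I_{[l,u]^N})}\big(\x^k-\rho_k\nabla G(\x^k)\big).
\]
We call the steps $\rho_k>0$ \emph{admissible} if $\sum_k\rho_k=\infty$ and, with $\ve d^k=\x^{k+1}-\x^k$,
\begin{equation}\label{eq:test}
G(\x^{k+1})\leq G(\x^k)+\ip{\nabla G(\x^k)}{\ve d^k}+\frac{\|\ve d^k\|^2}{2\rho_k}.
\end{equation}
If $\nabla G$ is $L$-Lipschitz, a constant step $\rho<1/L$ is admissible. So are the nonincreasing steps produced by the backtracking rule of~\cite{BT}.

\begin{proposition}\label{prop:fbs-upper}
Under Assumption~\ref{as:G}, FBS with $\x^0=\ve0$ and admissible steps satisfies, for $k\geq1$ and $T_k=\sum_{i<k}\rho_i$,
\[
J_\Psi(\x^k)\leq\Big(1+\theta+\frac{\theta}{\gamma T_k}\Big)J^* .
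\]
\end{proposition}
\begin{proof}
We use a discrete form of the evolution variational inequality for semiconvex functions~\cite{AGS}. The point $\x^{i+1}$ minimizes
\[
G(\x^i)+\ip{\nabla G(\x^i)}{\cdot-\x^i}+\tfrac1{2\rho_i}\|\cdot-\x^i\|^2+B_\Psi
\]
over the box. This function is $(1/\rho_i-\gamma)$-strongly convex if $\rho_i\gamma<1$. Fix a feasible $\z$ and let $D_i=\frac12\|\x^i-\z\|^2$. By~\eqref{eq:test} and the convexity of $G$,
\begin{equation}\label{eq:evi}
\rho_i\big(J_\Psi(\x^{i+1})-J_\Psi(\z)\big)+(1-\rho_i\gamma)_+D_{i+1}\leq D_i .
\end{equation}
The choice $\z=\x^i$ shows that $J_\Psi(\x^i)$ is nonincreasing.

Now let $\z$ minimize $J_0$, put $\delta=J_\Psi(\x^k)-J_\Psi(\z)$, and suppose that $\delta>\gamma D_0$. If $i<k$ and $D_i\leq D_0$, then~\eqref{eq:evi} gives $\rho_i\delta\leq D_0$, hence $\rho_i\gamma<1$, and
\[
(1-\rho_i\gamma)(D_{i+1}-D_i)\leq-\rho_i(\delta-\gamma D_i).
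\]
Thus $D_{i+1}\leq D_i-\rho_i(\delta-\gamma D_0)$. By induction, $0\leq D_k\leq D_0-T_k(\delta-\gamma D_0)$. So in all cases $\delta\leq(\gamma+1/T_k)D_0$. Finally, $\gamma D_0\leq\theta\lambda_0\|\z\|_0\leq\theta J^*$.
\end{proof}

For $\theta>1$ this bound is attained, and changing the scalar penalty does not help. When a scalar proximal map is multivalued, we assume that the same selection is used in all coordinates.

\begin{theorem}[Lower bound for FBS]\label{th:fbs-lower}
Fix $\lambda_0,\gamma,u>0$ with $\theta>1$, $l\in\{-u,0\}$ and $R_0<1+\theta$. Let $\phi:[l,u]\to\R$ be Lipschitz and equal to $\lambda_0$ on $[\alpha,u]$. There is an LS instance with $\lambda_2=0$ and $\|\va_n\|^2=\gamma$ for all $n$ that has the following property. FBS applied to $J_\phi(\x)=G(\x)+\sum_n\phi(x_n)$, from $\ve0$ and with any nonincreasing admissible steps, converges to a strict local minimizer $\hat\x$ of $J_\phi$ with
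\[
J_0(\hat\x)=J_\phi(\hat\x)\geq R_0J^* .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fbs}.
\end{proof}

\begin{remark}
The theorem applies to B-rex with any common generator $\psi\in C^2([l,u])$ such that $\psi''\geq\gamma$. Indeed, the Bregman divergence $\int_0^ts\psi''(s)\,ds$ then reaches $\lambda_0$ at some $t\leq\alpha$, beyond which B-rex is constant.
\end{remark}

In the construction, the iterates turn through a right angle around a sparse vector $\z$ while barely approaching it. The initial distance $\|\z\|$ ends up spread over about $\theta\|\z\|_0$ superfluous entries, each slightly larger than $\alpha$. The penalty exerts no force on such entries.

\subsection{Iteratively Reweighted $\ell_1$}

IRL1 takes for $\x^{k+1}$ a solution of the convex problem in~\eqref{eq:crit} with weights $w_n(x^k_n)$. Being a majorization-minimization method, it never increases $J_\Psi$. Let
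\[
\chi(\theta)=1+\theta\ \text{ if }\theta\leq1,\qquad\chi(\theta)=2\sqrt\theta\ \text{ if }\theta\geq1,
\]
so that $\kappa_nu\leq\chi(\theta)\lambda_0$. From $\x^0=\ve0$, the first weights are the $\kappa_n$. Since $\beta_n\leq\kappa_n|\cdot|$, for $k\geq1$ and a minimizer $\z$ of $J_0$ we get
\begin{equation}\label{eq:irl1}
J_\Psi(\x^k)\leq J_\Psi(\x^1)\leq G(\z)+\sum_n\kappa_n|z_n|\leq\chi(\theta)J^* .
\end{equation}
With Proposition~\ref{prop:round}, this is a form of the classical $\ell_1$ sparsification argument~\cite{SSZ}, and we record it for comparison. On the instances of Theorem~\ref{th:fbs-lower}, one IRL1 iteration with $\gamma_n=\gamma$ already achieves the ratio $2\sqrt\theta$. The next example shows that further iterations do not improve the worst case. It also settles the case $\theta\leq1$ for FBS.

\begin{proposition}\label{prop:sym}
Fix $\lambda_0,\gamma,u>0$, $l\in\{-u,0\}$ and $R_0<\chi(\theta)$. There is an LS instance with $\lambda_2=0$ and $\|\va_n\|^2=\gamma_n=\gamma$ on which IRL1, and FBS with any constant step $\rho<1/\|\A\|^2$, converge from $\ve0$ to a strict local minimizer $\hat\x$ of $J_\Psi$ with $J_0(\hat\x)=J_\Psi(\hat\x)\geq R_0J^*$.
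\end{proposition}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\section{Conclusion}

For quadratic generators and $\theta<1$, the exactness theorem of~\cite{Box} can be strengthened: every surviving local minimizer is within a factor $(1+\theta)/(1-\theta)$ of the optimum. Without a ridge term, no value-preserving relaxation of order $o(\sqrt N)$ improves this factor or gives a finite one for $\theta\geq1$. In the latter regime, starting from the origin restores a guarantee, and for $\theta>1$ this guarantee is better for IRL1 than for FBS.

These are worst-case statements, and they do not describe the random instances tested in~\cite{Box}. We leave open the case of larger blocks, a lower bound for step-size rules that may increase the step, and the sharp ratios of the two algorithms for $\lambda_2>0$.

\appendix

\subsection{Grouped Least-Squares Instances}\label{app:groups}

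In Appendices~\ref{app:lower}--\ref{app:sym} we have $\lambda_2=0$. Rescaling $\x$ and the objective, we assume there that $\gamma=u=1$. Then $l\in\{-1,0\}$, $\lambda_0=1/(2\theta)$ and $\alpha=\theta^{-1/2}$. We write $\eta,\kappa,\beta,w$ for the quantities of Section~\ref{sec:brex} with $\gamma_n=\gamma$.

Our instances split $[N]$ into groups of size at least two. For a group $I$, let $\bar x_I$ be the mean of $\x_I$ and let
\[
V_I(\x)=\tfrac12\sum_{n\in I}(x_n-\bar x_I)^2 .
\]
Let $H$ be a sum of squares of affine functions of the group means, and put $\mu_I=|I|^{-2}\,\partial^2H/\partial\bar x_I^2$. Given $\mu>\max_I\mu_I$, we define an LS term by
\begin{equation}\label{eq:complete}
\tfrac12\|\A\x-\y\|^2=H+\sum_I\frac{\mu-\mu_I}{1-1/|I|}\,V_I(\x)
\end{equation}
and call it the \emph{$\mu$-completion} of $H$. It has three properties.
\begin{itemize}
\item The diagonal of its Hessian gives $\|\va_n\|^2=\mu$ for all $n$.
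\item If $H$ is strictly convex, then $\A$ is injective.
\item At a vector that is constant on each group, its value is $H$, and its derivative in $x_n$, $n\in I$, is $|I|^{-1}\partial H/\partial\bar x_I$.
\end{itemize}
One can always arrange $M\leq N$ by projecting onto the range of $\A$. This subtracts a nonnegative constant from all objectives, which cannot decrease a ratio larger than one.

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The function $\Gamma$ is left-continuous with values in $(1,\infty]$. It therefore suffices to build instances whose squared column norms tend uniformly to $\gamma$, and to apply the result with a slightly smaller $\gamma$.

\emph{Step 1: the instance.} If $\theta<1$, then $\Gamma(\theta)=\kappa/(\kappa-\eta)$, and otherwise $\kappa=\eta$. Hence there is a rational $R>\max\{1,R_0\}$ with $R(\kappa-\eta)<\kappa$. Put
\[
\vg=(\kappa-\eta,\ \sqrt R\,\kappa),\qquad\vb=(-\eta,\ \sqrt R\,\eta).
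\]
Since $\kappa\eta-\eta^2/2=\lambda_0$,
\begin{align*}
\ip\vg\vb-\tfrac12\|\vb\|^2&=(R-1)\lambda_0>0,\\
\ip\vg\vb-\|\vb\|^2&=\eta\big(R(\kappa-\eta)-\kappa\big)<0 .
\end{align*}
Thus $\sigma_0=\ip\vg\vb/\|\vb\|^2$ lies in $(0,1)$. For $\Lambda>1$, consider the concave function
\[
e(\sigma)=\sigma\ip\vg\vb-\frac{\Lambda}{2(\Lambda-1)}\sigma^2\|\vb\|^2 .
\]
As $\Lambda\to\infty$, it increases to a parabola that has its strict maximum at $\sigma_0$ and the value $(R-1)\lambda_0$ at $1$. We can therefore fix $\Lambda$ and $\delta>0$ such that
\begin{gather}
e(\sigma_0)-\delta>(R-1)\lambda_0>e(1)>0,\label{eq:barrier}\\
1+\frac{e(1)-\delta}{\lambda_0+\|\vg\|^2/(2\Lambda)}>R_0 .\label{eq:ratio}
\end{gather}

Let $K$ be a large integer such that $RK$ is an integer. Take groups $P,Q,S$ of sizes $K$, $RK$ and $\lceil\sqrt{K\Lambda}\,\|\vb\|/(1-l)\rceil$, with means $p,q,s$. Set
\[
\vv=(p-\eta,\ \sqrt R\,q),\qquad\sigma=\frac{1-s}{1-l}\in[0,1],
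\]
and define the LS term
\[
G(\x)=\frac{K\Lambda}{2}\Big\|\vv-\sigma\vb-\frac{\vg}{\Lambda}\Big\|^2+V_P(\x)+V_Q(\x).
\]
Its squared column norms are $1+O(1/K)$ on $P\cup Q$ and $K\Lambda\|\vb\|^2/((1-l)|S|)^2$ on $S$. All of them tend to $1$.

Let $\pi(t)=\kappa t-t^2/2$. By~\eqref{eq:kappa}, $\pi\leq\lambda_0|\cdot|_0$ on $[l,1]$, with equality at $0$ and $\eta$. Moreover,
\[
\sum_{n\in P\cup Q}\pi(x_n)=K\big(\lambda_0+\ip\vg\vv-\tfrac12\|\vv\|^2\big)-V_P-V_Q .
\]
Adding $G$ cancels $V_P$ and $V_Q$. For every $\x$ we obtain
\begin{equation}\label{eq:identity}
G(\x)+\sum_{n\in P\cup Q}\pi(x_n)+\lambda_0|S|=J^\circ+KE(\vv,\sigma),
\end{equation}
where
\begin{align*}
J^\circ&=K\big(\lambda_0+\|\vg\|^2/(2\Lambda)\big)+\lambda_0|S|,\\
E(\vv,\sigma)&=\tfrac\Lambda2\|\vv-\sigma\vb\|^2+\sigma\ip\vg\vb-\tfrac12\|\vv\|^2 .
\end{align*}
Minimizing over $\vv\in\R^2$ shows that $E(\vv,\sigma)\geq e(\sigma)$.

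\emph{Step 2: the optimum.} Let $\x^\circ$ equal $\eta$ on $P$, $0$ on $Q$ and $1$ on $S$. At this point $\vv=\ve0$ and $\sigma=0$, so $J_0(\x^\circ)=J^\circ$. A feasible $\x$ has at most $\sum_{n\in S}(1-x_n)\leq2|S|\sigma$ zero entries in $S$. Also, $e(\sigma)\geq\sigma e(1)$ by concavity. Hence~\eqref{eq:identity} gives
\[
J_0(\x)\geq J^\circ+\sigma\big(Ke(1)-2\lambda_0|S|\big)\geq J^\circ
\]
for large $K$. Thus $J^*=J^\circ$.

\emph{Step 3: a lower bound on the penalty.} Let $J_\Phi$ be a value-preserving relaxation of order $d$. Take one of its blocks $I\subseteq P\cup Q$ and any $\ve t\in[l,1]^I$. Let $\x'$ be $\x^\circ$ with $\x^\circ_I$ replaced by $\ve t$. This point has $\sigma=0$ and $\|\vv\|\leq2|I|/K$, so $KE(\vv,0)\leq2\Lambda|I|^2/K$. By~\eqref{eq:class}, the other blocks contribute at most $\sum_{n\in(P\cup Q)\setminus I}\pi(x'_n)+\lambda_0|S|$. Hence, by~\eqref{eq:class} and~\eqref{eq:identity},
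\[
J^\circ\leq J_\Phi(\x')\leq J^\circ+\frac{2\Lambda|I|^2}{K}+\Phi_I(\ve t)-\sum_{n\in I}\pi(t_n).
\]
That is, $\Phi_I(\ve t)\geq\sum_{n\in I}\pi(t_n)-2\Lambda|I|^2/K$. The error terms of these blocks sum to at most $2\Lambda(1+R)d$.

The blocks that meet $S$ contain at most $d|S|$ indices in total. For them we use only $\Phi_I\geq0$ and $\pi\leq\lambda_0$. Summing over all blocks and applying~\eqref{eq:identity}, every feasible $\x$ satisfies
\[
J_\Phi(\x)\geq J^\circ+Ke(\sigma)-\lambda_0(d+1)|S|-2\Lambda(1+R)d .
\]
We have $|S|=O(\sqrt K)$ and $N=O(K)$. So there is $c>0$, independent of $K$ and $\Phi$, such that $d\leq c\sqrt N$ implies
\begin{equation}\label{eq:forced}
J_\Phi(\x)\geq J^\circ+K\big(e(\sigma)-\delta\big)\quad\text{on }[l,1]^N .
\end{equation}

\emph{Step 4: the local minimizer.} By lower semicontinuity, $J_\Phi$ has a minimizer $\hat\x$ on the compact set $\{\x\in[l,1]^N:\sigma\geq\sigma_0\}$. This set contains the point equal to $0$ on $P$, $\eta$ on $Q$ and $l$ on $S$, where $\vv=\vb$ and $\sigma=1$. At that point, \eqref{eq:identity} gives
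\[
J_\Phi\leq J_0\leq J^\circ+K(R-1)\lambda_0 .
\]
By~\eqref{eq:barrier} and~\eqref{eq:forced}, $J_\Phi$ is strictly larger wherever $\sigma=\sigma_0$. Hence $\sigma>\sigma_0$ at $\hat\x$, and $\hat\x$ is a local minimizer over the whole box. By concavity and~\eqref{eq:barrier}, $e\geq e(1)$ on $[\sigma_0,1]$. Therefore $J_\Phi(\hat\x)\geq J^\circ+K(e(1)-\delta)$. By~\eqref{eq:ratio}, this exceeds $R_0J^\circ$ for large $K$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:fbs-lower}}\label{app:fbs}

Projections onto slowly rotating lines can turn a vector through a right angle with little loss of norm. This device is classical; see, e.g.,~\cite{KP}. We need a version for the gradient flow of a single function.

\begin{lemma}\label{lem:turn}
For every $r_0<1$ there are $\vb_1,\dots,\vb_d\in\R^2$ with $\ip{\vb_j}{(1,0)}\geq0$ and the following property. For $W(\vv)=\frac12\sum_j\ip{\vb_j}{\vv}_+^2$, the solution of $\dot\vv=-\nabla W(\vv)$ with $\vv(0)=(1,0)$ stays in $[0,1]^2$ and converges to a point $\vv^\infty=(0,r_\infty)$ with $r_\infty>r_0$ and $W(\vv^\infty)=0$.
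\end{lemma}
\begin{proof}
Let $d\geq4$, $\Delta=\pi/(2d)$ and
\[
\vb_j=\Delta^j(\sin j\Delta,\,-\cos j\Delta).
\]
Write $\vv=r(\cos\omega,\sin\omega)$ and $\omega_j=j\Delta-\omega$. For $\omega\in[0,\pi/2]$, the flow is
\[
-\frac{\dot r}{r}=\sum_{\omega_j>0}\Delta^{2j}\sin^2\omega_j,\quad
\dot\omega=\sum_{\omega_j>0}\Delta^{2j}\sin\omega_j\cos\omega_j .
\]
The second sum is positive on $[0,\pi/2)$ and zero at $\pi/2$. Hence $\omega$ increases to $\pi/2$, where $W$ vanishes, while $r$ decreases.

Let $i$ be the first index with $\omega_i>0$. Since $\omega_i,\omega_{i+1}\leq2\Delta\leq\pi/4$, the terms $j\leq i+1$ of the first sum total at most $\tan(2\Delta)\dot\omega\leq4\Delta\dot\omega$. If there are further terms, they total at most $2\Delta^{2i+4}$. In that case $\omega_{i+1}\in(\Delta,2\Delta]$ gives $\dot\omega\geq\Delta^{2i+3}/2$, so they also total at most $4\Delta\dot\omega$. Thus $-\dot r/r\leq8\Delta\dot\omega$ and $r_\infty\geq\exp(-4\pi\Delta)$. It remains to take $d$ large.
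\end{proof}

\emph{Step 1: the instance.} Choose a rational $R$ with $\max\{1,R_0-1\}<R<\theta$, and apply Lemma~\ref{lem:turn} with $r_0=\alpha\sqrt R<1$. Let $D$ be the diameter of the rectangle
\[
C=[0,1-l]\times[l\sqrt R,\sqrt R]\supseteq[0,1]^2 .
\]
Multiplying all $\vb_j$ by a positive constant only changes the speed of the flow. We may therefore assume that
\begin{equation}\label{eq:small}
D\sum_j\|\vb_j\|\leq\min\Big\{\frac1{20},\frac{1-\alpha}2\Big\}.
\end{equation}

Let $m$ be a large integer such that $Rm$ is an integer. Take groups $P$ and $Q$ of sizes $m^4$ and $Rm^4$, and groups $S_1,\dots,S_d$ of size $m^3$. Denote their means by $p,q,s_j$, and put
\[
\vv=(1-p,\ \sqrt R\,q)\in C,\qquad\nu_j=1+\ip{\vb_j}{\vv}-s_j .
\]
Let $G$ be the $1$-completion of
\[
H=\frac{m^5}2\sum_j\nu_j^2+\frac12\|\vv-\vv^\infty\|^2 .
\]
It exists because every $\mu_I$ is $O(1/m)$.

The unique zero $\hat\x$ of $G$ is constant on each group, with
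\[
p=1,\qquad q=r_\infty/\sqrt R,\qquad s_j=1+\ip{\vb_j}{\vv^\infty}.
\]
By Lemma~\ref{lem:turn} and~\eqref{eq:small}, all its entries lie in $(\alpha,1]$. So $\hat\x$ is a strict local minimizer of $J_\phi$, and
\[
J_\phi(\hat\x)=J_0(\hat\x)\geq\lambda_0(1+R)m^4 .
\]
The vector equal to $0$ on $Q$ and $1$ elsewhere shows that $J^*\leq\frac12+\lambda_0(m^4+dm^3)$. The ratio therefore exceeds $R_0$ for large $m$. It remains to prove that $\x^k\to\hat\x$. The asymptotic notation below refers to $m\to\infty$ and is uniform in $k$ and in the steps.

\emph{Step 2: the iteration.} Let $t$ minimize $\rho\phi+\frac12(\cdot-y)^2$ on $[l,1]$, and let $t_0=\Pi_{[l,1]}(y)$. Then
\[
(t-t_0)^2\leq(t-y)^2-(t_0-y)^2\leq2\rho\,\mathrm{Lip}(\phi)\,|t-t_0| ,
\]
so $t=t_0+O(\rho)$. If $t>\alpha$, then $\phi$ is constant near $t$, and $t=t_0$.

The iterates are constant on each group. With $h_k=m\rho_k$, they satisfy
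\begin{align}
\vv^{k+1}&=\Pi_C\Big(\vv^k-h_k\sum_j\nu_j^k\vb_j\Big)+O(h_k/m),\label{eq:v}\\
s_j^{k+1}&=\Pi_{[l,1]}\big(s_j^k+mh_k\nu_j^k\big)+O(h_k/m).\label{eq:s}
\end{align}
The $\nu_j^k$ are bounded, so $\vv^{k+1}-\vv^k=O(h_k)$.

\emph{Step 3: the steps satisfy $mh_k\leq3/2$.} As they are nonincreasing, it suffices to treat $k=0$. Suppose that $mh_0>3/2$. We have $\vv^0=(1,0)$, $s_j^0=0$ and $1\leq\nu_j^0\leq21/20$. The scalar proximal objective defining $s_j^1$ has slope at most
\[
1-mh_0\big(1-\mathrm{Lip}(\phi)/m^2\big)<0
\]
on $[l,1]$. Hence $s_j^1=1$, and $(\nu_j^1-\nu_j^0)^2\geq0.9$ by~\eqref{eq:small}. For LS, \eqref{eq:test} reads $\rho_0\|\A\ve d^0\|^2\leq\|\ve d^0\|^2$. Dividing by $m^4$ gives
\[
0.9\,dh_0\leq\|\vv^1-\vv^0\|^2+\frac dm\leq D\|\vv^1-\vv^0\|+\frac23dh_0 .
\]
By~\eqref{eq:small} and~\eqref{eq:v}, $D\|\vv^1-\vv^0\|\leq0.1\,h_0$ for large $m$. This is a contradiction.

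\emph{Step 4: the iterates follow the flow.} Define
\[
s_j^*(\vv)=\min\{1,\,1+\ip{\vb_j}{\vv}\},\qquad\xi_j^k=s_j^k-s_j^*(\vv^k).
\]
Then $\nu_j^k=\ip{\vb_j}{\vv^k}_+-\xi_j^k$, so
\begin{equation}\label{eq:grad}
\sum_j\nu_j^k\vb_j=\nabla W(\vv^k)-\sum_j\xi_j^k\vb_j .
\end{equation}
As a function of $s_j^k$, the first term on the right of~\eqref{eq:s} fixes $s_j^*(\vv^k)$. It is Lipschitz with constant $|1-mh_k|\leq1-mh_k/3$. Since $s_j^*$ is Lipschitz,
\[
|\xi_j^{k+1}|\leq(1-mh_k/3)\,|\xi_j^k|+O(h_k).
\]
Put $t_k=\sum_{i<k}h_i$. Iterating this inequality, and then summing it, we get
\begin{gather}
|\xi_j^k|\leq\exp(-mt_k/3)+O(1/m),\label{eq:xi}\\
\sum_{i<k}h_i|\xi_j^i|=O\big((1+t_k)/m\big).\label{eq:xisum}
\end{gather}

The flow $\vv(t)$ stays in $C$ and $\nabla W$ is Lipschitz. Therefore
\[
\vv(t_{k+1})=\Pi_C\big(\vv(t_k)-h_k\nabla W(\vv(t_k))\big)+O(h_k^2).
\]
Since $W$ is convex and $h_k=O(1/m)$, the map $\Pi_C\circ(\mathrm{Id}-h_k\nabla W)$ is nonexpansive for large $m$. Comparing with~\eqref{eq:v} and using~\eqref{eq:grad} and~\eqref{eq:xisum}, we obtain
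\[
\|\vv^k-\vv(t_k)\|=O\big((1+t_k)/m\big).
\]
Let $k_1$ be the first index with $t_{k_1}\geq\sqrt m$. Then $\vv^{k_1}=\vv^\infty+o(1)$, and
\[
\|\x^{k_1}-\hat\x\|^2=m^4\|\vv^{k_1}-\vv^\infty\|^2+O(m^3)=o(m^4).
\]

\emph{Step 5: convergence.} Suppose that $k\geq k_1$ and $\|\x^k-\hat\x\|\leq\|\x^{k_1}-\hat\x\|$. Then $\vv^k$ and $\vv^{k+1}$ are $\vv^\infty+o(1)$, so $p^{k+1}$ and $q^{k+1}$ exceed $\alpha$. By~\eqref{eq:small} and~\eqref{eq:xi}, also $s_j^{k+1}\geq(1+\alpha)/2-o(1)>\alpha$. By Step~2, $\x^{k+1}$ is thus exactly the projected gradient step for $G$. The proof of~\eqref{eq:evi}, with zero penalty, gives
\[
2\rho_kG(\x^{k+1})+\|\x^{k+1}-\hat\x\|^2\leq\|\x^k-\hat\x\|^2 .
\]
By induction, this holds for all $k\geq k_1$. As $\sum_k\rho_k=\infty$, we get $\liminf_kG(\x^k)=0$, so a subsequence tends to $\hat\x$. The distance to $\hat\x$ is eventually nonincreasing, so the whole sequence converges.\hfill$\square$

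\subsection{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

As in symmetry-gap constructions~\cite{Vondrak}, we provide many good solutions that the algorithms cannot tell apart. Fix $a\in(0,1)$ with $a\chi(\theta)>R_0$ and $\hat\nu\in(\kappa,\kappa/a)$. Put $\hat q=\min\{1,\hat\nu\}\geq\eta$. For large $m$, take a group $Q$ of size $m^2$ and groups $P_1,\dots,P_m$ of size $K=\lceil m^2\hat q/a\rceil$, with means $q,p_1,\dots,p_m$. Let
\begin{gather*}
\nu=\hat\nu+m(\hat q-q)-\frac{aK}m\sum_ip_i,\\
H=\frac m2\nu^2+\frac{m^2}2q^2+\frac12\sum_ip_i^2 .
\end{gather*}
Every $\mu_I$ is $O(1/m)$. Let $G$ be the $1$-completion of $H$, which is strongly convex. Let $\hat\x$ equal $\hat q$ on $Q$ and $0$ elsewhere.

By~\eqref{eq:kappa},
\[
J_0(\hat\x)=J_\Psi(\hat\x)\geq m^2(\lambda_0+\hat q^2/2)\geq m^2\kappa\hat q .
\]
The vector equal to $m^2\hat q/(aK)$ on $P_1$ and $0$ elsewhere has $\nu=\hat\nu$, so $J^*\leq\lambda_0K+O(m)$. Since $\kappa/\lambda_0=\chi(\theta)$, the ratio is at least $a\chi(\theta)-o(1)>R_0$.

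Both iteration maps are single-valued and continuous, because their subproblems are strongly convex. (For FBS, note that $\rho<1/\|\A\|^2\leq1$.) They strictly decrease $J_\Psi$ except at their fixed points, which are critical. Hence all cluster points of the iterates are critical. By symmetry, the iterates take one value $p$ on $\bigcup_iP_i$ and one value $q$ on $Q$. Convergence follows if no point of this form other than $\hat\x$ is critical.

At a point of this form, $-\partial_nG$ equals $\nu-q$ on $Q$ and $a\nu-p/K$ elsewhere, and
\begin{equation}\label{eq:balance}
(\nu-\hat\nu)+m(q-\hat q)=-aKp .
\end{equation}
Criticality on $Q$ says that $\nu$ is a subgradient at $q$ of the convex function $\beta+\frac12(\cdot)^2+\mathcal I_{[l,1]}$. On $(0,1)$ this function has derivative $\max\{\kappa,\cdot\}$, so $\hat\nu$ is a subgradient at $\hat q$. Thus $(\nu-\hat\nu)(q-\hat q)\geq0$. We combine this with~\eqref{eq:balance}.
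\begin{itemize}
\item If $p<0$, then $\nu\geq\hat\nu>0$. But criticality requires $a\nu-p/K\leq0$.
\item If $p>0$, then $\nu\leq\hat\nu$, and criticality requires $a\nu\geq(\kappa-p)_+$. Hence $\nu\geq0$ and $aKp\leq\hat\nu+2m$. This gives $a\hat\nu\geq\kappa-O(1/m)$, which is false for large $m$.
\item If $p=0$, then $q=\hat q$, and the point is $\hat\x$.
\end{itemize}

Finally, each function $t\mapsto\beta(t)+\partial_nG(\hat\x)\,t$ has a local minimum on $[l,1]$ at $\hat x_n$. Off $Q$, this follows from $a\hat\nu<\kappa$. On $Q$, if $\theta\leq1$, then $\hat q=1$ and $\hat\nu-1>w(1)$. If $\theta>1$, then $\beta$ is constant near $\hat q$, and $\hat\nu-\hat q$ is nonnegative and vanishes unless $\hat q=1$. As $G$ is strongly convex, $\hat\x$ is a strict local minimizer.\hfill$\square$

\subsection{Effect of the Ridge Parameter}\label{app:ridge}

A ridge term removes the blow-up at $\theta=1$. Let $\gamma_n=\gamma>\lambda_2>0$ for all $n$, without normalization. On $[0,u]$ put
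\[
h(t)=\beta(t)+\lambda_2t^2/2,\qquad h'(t)=w(t)+\lambda_2t,
\]
and let $\zeta=\min\{u,\sqrt{2\lambda_0/\lambda_2}\}\geq\eta$.

\begin{proposition}
In this setting and under Assumption~\ref{as:G}, every critical point satisfies $J_\Psi(\x)\leq c_1c_2J^*$, where
\[
c_1=\frac{h(\eta)}{\eta\,h'(\eta)},\qquad c_2=\frac{\kappa\zeta}{h(\zeta)} .
\]
No smaller constant holds for all local minimizers of $J_\Psi$ on LS instances with $\|\va_n\|^2+\lambda_2=\gamma$. For $u\geq\sqrt{2\lambda_0/\lambda_2}$, the constant equals $\frac12(1+\gamma/\lambda_2)\sqrt{\gamma/\lambda_2}$.
\end{proposition}
\begin{proof}
The upper bound follows the pattern of smoothness arguments for the price of anarchy~\cite{Rough}. Let $h_0(s)=\lambda_0|s|_0+\lambda_2s^2/2$. On $(0,\eta]$ we have $h(t)=\kappa t-(\gamma-\lambda_2)t^2/2$. The ratio $h(t)/(th'(t))$ therefore increases from $1$ to $c_1$ on this interval, and it decreases beyond $\eta$. Also $c_2=\max_{0<s\leq u}\kappa s/h_0(s)\geq1$. We claim that, for $s,t\in[0,u]$,
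\[
h(t)+c_1h'(t)(s-t)\leq c_1c_2h_0(s).
\]
Since $h(t)\leq c_1th'(t)$, the left side is at most $c_1h'(t)s$. This settles the case $s=0$, and also the case $t\leq\eta$, where $h'(t)\leq\kappa$. If $t>\eta$ and $s>0$, the left side is at most $c_1[h(t)+h'(t)(s-t)]\leq c_1h_0(s)$, by the convexity of $\lambda_0+\lambda_2(\cdot)^2/2$.

Let $\z$ minimize $J_0$. Criticality and the convexity of the data term give
\[
F_\y(\A\x)\leq F_\y(\A\z)+\sum_nh'(|x_n|)\,(|z_n|-|x_n|).
\]
Multiplying by $c_1\geq1$, adding $\sum_nh(|x_n|)$ and using the claim proves the bound.

For sharpness, take a positive rational $R<\kappa\zeta/(\eta h'(\eta))$. If $\eta=u$, let $\hat q=u$ and choose $\nu\in(Ruh'(u),\kappa\zeta)$. Otherwise, choose $\hat q\in(\eta,u)$ so close to $\eta$ that $\nu:=R\hat qh'(\hat q)<\kappa\zeta$. Take groups $P,Q$ of sizes $K,RK$ with means $p,q$. Let the data term be the $(\gamma-\lambda_2)$-completion of
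\[
H=\frac{K^{3/2}}2\Big(1+\frac{\nu}{\sqrt K}-\frac p\zeta-\frac q{\hat q}\Big)^2 .
\]
Let $\hat\x$ equal $0$ on $P$ and $\hat q$ on $Q$. At $\hat\x$, the negative partial derivatives $g_n$ of the data term are $\nu/\zeta<\kappa$ on $P$ and $\nu/(R\hat q)$ on $Q$. Each function $t\mapsto h(|t|)-g_nt$ thus has a local minimum on $[l,u]$ at $\hat x_n$. By the convexity of the data term, $\hat\x$ is a local minimizer of $J_\Psi$. Its value is at least $RKh(\eta)$. The vector equal to $\zeta$ on $P$ and $0$ on $Q$ gives $J^*\leq Kh(\zeta)+O(\sqrt K)$. Letting $K\to\infty$ and then $R\uparrow\kappa\zeta/(\eta h'(\eta))$ yields the ratio $c_1c_2$.
\end{proof}

\end{document}
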